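# OPTIMAL DELAY OF SLIDING-WINDOW CHANGE-POINT DETECTION: A PEARSON $\chi^2$ LAW

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how fast a change can be detected by sliding a two-sample test along a data stream. Consider any rule that compares a test window of length $m$ with a reference window of comparable length $n$, ignores the order within the test window, and has average run length at least $\gamma$ under every i.i.d. law. Let $L=\log(\gamma/(n+m))$, with $1\ll L\ll m$. We prove that the smallest possible delay for a change from $P$ to $Q$ is asymptotically
$$\sqrt{m(1+m/n)\,L\,/\,\chi^2(P|Q)}.$$
The Pearson divergence thus replaces the Kullback–Leibler divergence of Lorden's theory, even for large changes. A single RKHS Pearson detector, which knows neither distribution, attains this delay for every pair $(P,Q)$. When the centered density ratio lies in the RKHS and $L^3\ll m$, the detector is also optimal to second order and path by path. The MMD detector can be slower by an arbitrarily large factor. The theory extends to rules that combine several windows.

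## 1 INTRODUCTION

The benchmark for online change-point detection (CPD) is due to Lorden (1971). When the pre- and post-change laws $P$ and $Q$ are known, an average run length (ARL) of $\gamma$ forces an asymptotic delay of $\log\gamma/\mathrm{KL}(Q\|P)$, and CUSUM attains it. Bhattacharyya & Ramdas (2026) recently attained this benchmark with both laws unknown, using conformal martingales restarted at every time.

Many nonparametric detectors work differently. They keep a few windows of fixed lengths and apply a two-sample test to their contents (Kifer et al., 2004; Desobry et al., 2005). Common statistics are the maximum mean discrepancy, or MMD (Gretton et al., 2012), its covariance-weighted variants (Harchaoui et al., 2008), and density-ratio estimates of the Pearson divergence (Liu et al., 2013).

Our starting point is the analysis of the RKHS-regularized Pearson detector by Anonymous (2026). That work motivates the statistic by the local agreement of $\chi^2$ with KL. It bounds false alarms and delays, and emphasizes that pre-change observations contaminate the test window. It gives no lower bound on the delay, and its guarantees show no advantage over MMD. This leaves the basic design question open: *which two-sample statistic should be used, and what delay can the best one achieve?*

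Earlier results address neighboring questions. Aue et al. (2012) derive limit laws for the reaction time of particular moving-sum detectors of a mean shift. Lai (1995) shows that a likelihood-based moving average is efficient when its window matches Lorden's delay. Kalinke & Gavioli-Akilagun (2025) obtain minimax delay rates for changes measured in MMD, and Hagrass et al. (2024) obtain minimax rates for regularized kernel tests on a fixed sample. To our knowledge, the optimal delay over all sliding-window tests has not been determined.

We find that contamination decides the answer. A window containing a few post-change observations in unknown positions resembles a sample from a small perturbation of $P$, however far $Q$ is from $P$. The same mechanism underlies testing with anonymous samples (Chen & Wang, 2019) and the square-root law of covert communication (Wang et al., 2016). Here it must be combined with sharp control of many strongly dependent, arbitrary tests. The paper makes three contributions.

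- **Lower bounds for all window detectors.** We bound the delay of every measurable rule that ignores order within its test windows. One bound is non-asymptotic, and the others are sharp to first and second order.
- **An optimal Pearson detector.** A log-determinant threshold and a scan over the regularization parameter give distribution-free ARL control at finite sample sizes. The resulting detector attains the sharp bounds.
- **Exact design rules.** We quantify the cost of a finite reference window, the benefit of additional windows, and the loss incurred by MMD.

## 2 ONLINE CPD WITH SLIDING WINDOWS

### 2.1 Problem statement

Let $Z_1,Z_2,\dots$ be independent observations in a measurable space $\mathcal X$, with law $P$ up to time $t_0$ and law $Q$ afterwards. The window at time $t\ge w$ is $(Z_t,\dots,Z_{t-w+1})$, so position $1$ holds the newest observation. Cut points
$$0=m_0<m_1<\dots<m_J=m<m_{J+1}=w$$
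divide the positions into blocks $B_i=\{m_{i-1}+1,\dots,m_i\}$. The first $J$ blocks are test blocks. The last is the reference, of length $n=w-m$. The usual two-window scheme has $J=1$.

**Definition 2.1.** A *window detector* is a measurable set $\mathcal A\subseteq\mathcal X^w$ that is invariant under permutations within each test block. Its alarm time $N$ is the first $t\ge w$ at which the window lies in $\mathcal A$. It is *$\gamma$-valid* if $\mathbb E_R N\ge\gamma$ for every law $R$, where $\mathbb E_R$ refers to i.i.d. observations from $R$.

The set $\mathcal A$ may be designed with full knowledge of $P$ and $Q$. Thresholds and kernels may depend on the data, provided that the rule retains the stated symmetry.

For $t_0\ge w$, let $W_j$ be the window at time $t_0+j$. Define the delay
$$\tau:=\min\{1\le j\le m:\ W_j\in\mathcal A\}.\tag{1}$$
Here and below, an empty minimum over lags equals $m+1$. The law of $\tau$ does not depend on $t_0$. On $\{N>t_0\}$ we have $\tau=\min\{N-t_0,m+1\}$, and conditioning on this event has little effect.

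**Lemma 2.1.** *If $\mathbb E_PN\ge\gamma\ge8w$, then for every $t_0\ge w$, conditioning on $\{N>t_0\}$ changes the law of $(Z_t)_{t>t_0-w}$ by at most $4w/\gamma$ in total variation.*

Our limit theorems therefore also hold conditionally on no false alarm, uniformly in $t_0$. We write
$$L:=\log\frac\gamma w,\qquad \chi^2=\chi^2(P|Q):=\frac12\int\Big(\frac{dQ}{dP}-1\Big)^2dP,$$
with $\chi^2=\infty$ if $Q\not\ll P$.

**Assumption 2.1.** *Every block has length at least $cw$, for a fixed $c>0$.*

### 2.2 RKHS Pearson statistic

**Assumption 2.2.** *The kernel $k$ is measurable and positive definite, with $k(x,x)\le1$. Its RKHS $\mathcal H$ is separable and dense in $L^2(\mu)$ for every probability measure $\mu$.*

Gaussian and Matérn kernels on Euclidean space qualify. Let $\phi(x)=k(\cdot,x)$. Denote by $\hat\mu_i$ the average of $\phi$ over block $i$, by $\hat\mu$ its average over the whole window, and by $\hat T$ the average of $\phi\otimes\phi$ over the reference. With $\hat A=\hat T+\rho I$ and $\|f\|_M^2=\langle f,Mf\rangle$, set
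$$S_\rho:=\frac12\sum_{i=1}^{J+1}|B_i|\,\|\hat\mu_i-\hat\mu\|^2_{\hat A^{-1}}.\tag{2}$$
For $J=1$, this is $nm/w$ times the statistic $\hat\chi^2_\rho$ of Anonymous (2026).

## 3 FALSE-ALARM CONTROL

As in Hagrass et al. (2024), we scan a dyadic grid of regularization parameters:
$$\mathcal G:=\{2^{-i}:i\ge0\}\cap\big[\max\{1/L,\ C_0\sqrt{L/w}\},\,1\big].$$
The **Pearson detector** raises an alarm when $S_\rho>\nu_\rho$ for some $\rho\in\mathcal G$, where
$$\nu_\rho:=L+5\log L+\frac J2\log\det\Big(I+\frac{\hat T}\rho\Big)+\frac{C_0L^{3/2}}{\rho\sqrt w}.\tag{3}$$
The determinant can be computed from the reference Gram matrix. This rule is a window detector, and we denote its delay by $\hat\tau$. Proofs appear in Appendix A.

**Theorem 3.1 (ARL control).** *Under Assumptions 2.1 and 2.2, there are constants $C_0$ and $L_0$, depending only on $c$, such that the Pearson detector is $\gamma$-valid whenever $L\ge L_0$.*

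The leading term of (3) is $\log(\gamma/w)$ with coefficient one. Both the coefficient and the division by $w$ matter for optimality.

## 4 OPTIMAL DETECTION DELAY

### 4.1 A non-asymptotic lower bound

The first bound needs neither of the two assumptions.

**Theorem 4.1 (Square-root barrier).** *Let $\chi^2(P|Q)<\infty$. Every window detector with $\mathbb E_PN\ge\gamma$ satisfies, for all integers $1\le d\le h\le m_1/2$,*
$$\mathbb P(\tau\le d)\le\sqrt{\frac{2w}\gamma}\left(1+4d\sqrt{\frac{\chi^2}h}\right)\exp\Big(\frac{\chi^2d^2}{m_1-h}\Big).\tag{4}$$

For a fixed change and $1\ll L\ll m_1$, the delay is thus at least of order $\sqrt{m_1L/\chi^2}$.

The difficulty is that $\mathcal A$ is arbitrary. It could be a thin set that each individual window is unlikely to occupy, but that the sequence of windows is likely to cross. A union bound over lags loses $\log d$, which may exceed $L$. Lemma A.2 avoids this loss by showing that the null probability of an alarm in the near future varies slowly from one window to the next.

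### 4.2 First-order optimality

For the rest of this section, Assumptions 2.1 and 2.2 hold and
$$w\to\infty,\qquad L\to\infty,\qquad L/w\to0.$$
The law $P$ is fixed, and
$$dQ/dP=1+\eta g,\qquad g\ge-1,\quad \mathbb E_Pg=0,\quad 0<v:=\mathbb E_Pg^2<\infty.\tag{5}$$
The function $g$ is fixed, while $\eta\in(0,1]$ may vary with $w$. Thus $\chi^2=\eta^2v/2$. Taking $\eta=1$ covers every fixed change with finite divergence, and taking $\eta\to0$ covers small changes.

Let $\pi_j(s)$ be the fraction of post-change observations, at lag $j$, in the block containing position $s$. For $j\in B_i$, define
$$V(j):=\sum_{s=1}^w\Big(\pi_j(s)-\frac jw\Big)^2=m_{i-1}+\frac{(j-m_{i-1})^2}{m_i-m_{i-1}}-\frac{j^2}w,\tag{6}$$
and let $d(y):=\min\{1\le j\le m:\chi^2V(j)\ge y\}$.

**Theorem 4.2 (First-order optimal delay).** *Fix $\delta\in(0,1)$.*

1. *Every sequence of $\gamma$-valid window detectors satisfies $\mathbb P\big(\tau\ge d((1-\delta)L)\big)\to1$.*
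2. *The Pearson detector satisfies $\mathbb P\big(\hat\tau\le d((1+\delta)L)\big)\to1$.*
3. *If (5) is replaced by a fixed $Q$ with $\chi^2(P|Q)=\infty$, then $\hat\tau=o_{\mathbb P}(\sqrt{wL})$.*

No smoothness of the density ratio is required.

### 4.3 Second-order optimality

Consider an oracle that knows both $g$ and $t_0$. It computes
$$Y_j:=\frac1{\sqrt{vV(j)}}\sum_{s=1}^w\Big(\pi_j(s)-\frac jw\Big)g(W_j(s)),\qquad \tau^\circ(y):=\min\{1\le j\le m:Y_j\ge y\}.\tag{7}$$
The next result compares all detectors with this oracle on the same data stream.

**Theorem 4.3 (Pathwise optimality).** *Suppose also that $g\in\mathcal H$ and $L^3/w\to0$. For every $\delta>0$ and every sequence of $\gamma$-valid window detectors, with probability tending to one,*
$$\tau\ge\tau^\circ\big(\sqrt{2L}-\delta\big)\qquad\text{and}\qquad\hat\tau\le\tau^\circ\big(\sqrt{2L}+\delta\big).$$

For two windows, both theorems take an explicit form.

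**Corollary 4.1 (Two windows).** *Let $J=1$ and define*
$$m_{\rm eff}:=m\Big(1+\frac mn\Big),\qquad d_*:=\sqrt{\frac{m_{\rm eff}L}{\chi^2}},\qquad\sigma_*:=\sqrt{\frac{m_{\rm eff}}{2\chi^2}}.$$
*Assume $\limsup d_*/m<1$, which is automatic for fixed $Q$. Then $\hat\tau/d_*\to1$ in probability, and every sequence of $\gamma$-valid window detectors has $\tau/d_*\ge1-o_{\mathbb P}(1)$. Under the conditions of Theorem 4.3, moreover,*
$$\frac{\hat\tau-d_*}{\sigma_*}\Rightarrow\mathcal N(0,1),\qquad\mathbb P(\tau<\hat\tau-\delta\sigma_*)\to0\quad\text{for every }\delta>0.\tag{8}$$

Even a window detector built for the true pair $(P,Q)$ cannot gain a fixed fraction of a standard deviation over the Pearson detector.

To compare with MMD, let $\Delta=\mathbb E_Q\phi-\mathbb E_P\phi$, and let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of the covariance operator of $\phi$ under $P$.

**Proposition 4.1 (Inefficiency of MMD).** *Let $J=1$ and $\eta=1$. A detector that compares $\|\hat\mu_1-\hat\mu_2\|$ with a constant threshold and has $\mathbb E_PN\ge\gamma$ satisfies*
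$$\frac\tau{d_*}\ge\sqrt{\frac{2\lambda_1\chi^2}{\|\Delta\|^2}}-o_{\mathbb P}(1).\tag{9}$$

Expand $g$ in the associated orthonormal eigenbasis of the centered functions in $L^2(P)$. The ratio under the root is then $\lambda_1\sum_ig_i^2/\sum_i\lambda_ig_i^2$. It exceeds one unless $g$ lies in the leading eigenspace. If $L^2(P)$ is infinite-dimensional, the ratio is unbounded over $Q$, because $\lambda_i\to0$ and bounded functions are dense.

## 5 DETECTOR-TUNING GUIDELINES

**Reference window $n$.** A finite reference multiplies the optimal delay by $\sqrt{1+m/n}$. The cost is about 41% at $n=m$ and below 10% at $n=5m$.

**Test window $m$.** The delay $d_*$ is the geometric mean of $m_{\rm eff}$ and $\ell:=L/\chi^2$. For small changes, $\chi^2\sim\mathrm{KL}(Q\|P)$, so $\ell$ has the form of Lorden's delay. A window $a$ times longer than $\ell$ costs a factor of at least $\sqrt a$, which no choice of statistic can recover.

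**Number of windows $J$.** For a long reference, the term $j^2/w$ in (6) is negligible. The optimal delay for $\ell\in[m_{i-1},m_i]$ is then
$$m_{i-1}+\sqrt{(\ell-m_{i-1})(m_i-m_{i-1})}.$$
If $m_i/m_{i-1}=a$, its largest ratio to $\ell$ is $(1+\sqrt a)/2$. Dyadic windows combined through (2) therefore lose at most 21%. The best single window of the same grid can lose 41%.

**Regularization $\rho$.** The determinant in (3) prices each value of $\rho$ from the reference data. Scanning over $\rho$ costs nothing to first order, or to second order under Theorem 4.3.

## 6 COMPARISON WITH REPORTED EXPERIMENTS

Tables 3 and 5 of Anonymous (2026) report mean delays $D=\tau-1$ for $n=120$. Table 1 rescales them as Corollary 4.1 suggests.

**Table 1:** Reported delays, expressed as $(D+1)/\sqrt{m(1+m/n)}$.

| Data | $m=12$ | $16$ | $20$ | $30$ | $40$ |
|---|---|---|---|---|---|
| Gaussian mixture | 2.28 | 2.37 | 2.53 | 2.53 | 2.38 |
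| Laplace | 1.76 | 1.69 | 1.70 | 1.76 | 1.64 |
| Exponential | 2.23 | 2.11 | 2.26 | 2.30 | 2.27 |
| Uniform | 1.93 | 1.86 | 2.01 | 1.96 | 1.78 |
| MNIST | 2.12 | 2.16 | 2.26 | 2.09 | 2.00 |

The raw delays roughly double along each row, while the rescaled values stay within 7% of their row mean. These experiments use short windows and a fixed $\rho$, so they illustrate the dependence on window length but do not test the asymptotic constant.

## 7 CONCLUSION AND PERSPECTIVES

The Pearson divergence determines the optimal delay of window detectors, and a regularized Pearson statistic attains that delay without knowing either distribution. The optimality holds within this class. Rules that exploit the order of recent observations can be much faster, and Theorem 4.1 quantifies what is lost by discarding it.

**Other regimes.** The sharp results do not cover windows of length comparable to $L$, dimensions that grow with $w$, or the exact rate when $\chi^2=\infty$.

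**Other criteria.** Our upper bounds hold in probability, and expected delays would also require control of rare misses. Infinite-horizon false-alarm control calls for time-varying rules, whereas our lower bounds use time invariance.

## REFERENCES

Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.

Anonymous. Online change-point detection in RKHS: A non-asymptotic performance analysis. Submitted to ICLR 2027, 2026.

A. Aue, L. Horváth, M. Kühn, and J. Steinebach. On the reaction time of moving sum detectors. *J. Statist. Plann. Inference*, 142, 2012.

S. Bhattacharyya and A. Ramdas. Optimal distribution-free sequential change detection with conformal martingales. arXiv:2609.27179, 2026.

W.-N. Chen and I-H. Wang. Anonymous heterogeneous distributed detection: Optimal decision rules, error exponents, and the price of anonymity. *IEEE Trans. Inf. Theory*, 65, 2019.

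V. de la Peña, T. L. Lai, and Q.-M. Shao. *Self-Normalized Processes*. Springer, 2009.

F. Desobry, M. Davy, and C. Doncarli. An online kernel change detection algorithm. *IEEE Trans. Signal Process.*, 53, 2005.

A. Gretton, K. Borgwardt, M. Rasch, B. Schölkopf, and A. Smola. A kernel two-sample test. *JMLR*, 13, 2012.

M. Gutman. Asymptotically optimal classification for multiple tests with empirically observed statistics. *IEEE Trans. Inf. Theory*, 35, 1989.

O. Hagrass, B. Sriperumbudur, and B. Li. Spectral regularized kernel two-sample tests. *Ann. Statist.*, 52, 2024.

Z. Harchaoui, E. Moulines, and F. Bach. Kernel change-point analysis. *NeurIPS*, 2008.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 58, 1963.

F. Kalinke and S. Gavioli-Akilagun. Optimal online change detection via random Fourier features. *NeurIPS*, 2025.

D. Kifer, S. Ben-David, and J. Gehrke. Detecting change in data streams. *VLDB*, 2004.

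T. L. Lai. Sequential changepoint detection in quality control and dynamical systems. *JRSS B*, 57, 1995.

T. L. Lai. Information bounds and quick detection of parameter changes in stochastic systems. *IEEE Trans. Inf. Theory*, 44, 1998.

S. Liu, M. Yamada, N. Collier, and M. Sugiyama. Change-point detection in time-series data by relative density-ratio estimation. *Neural Networks*, 43, 2013.

G. Lorden. Procedures for reacting to a change in distribution. *Ann. Math. Statist.*, 42, 1971.

V. V. Petrov. *Sums of Independent Random Variables*. Springer, 1975.

I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.*, 22, 1994.

L. Wang, G. Wornell, and L. Zheng. Fundamental limits of communication with low probability of detection. *IEEE Trans. Inf. Theory*, 62, 2016.

## A APPENDICES

Constants $C$ may change from line to line. In A.2 they depend only on $c$. From A.4 onward they may also depend on $P$ and $g$.

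### A.1 Proof of Lemma 2.1

Suppose $\mathbb E_RN\ge\gamma$. Disjoint groups of $w+h$ observations are independent, and each contains $h+1$ windows. Comparison with a geometric waiting time gives, for $0\le h\le w$,
$$\mathbb P_R(\text{one of }h+1\text{ consecutive windows lies in }\mathcal A)\le\frac{w+h}\gamma\le q:=\frac{2w}\gamma.\tag{A.1}$$

Take $R=P$ and $q\le1/4$. We claim that $\mathbb P_P(N>t)\ge(1-2q)\mathbb P_P(N>t-w)$ for all $t$. This is trivial for $t<w$. The windows ending in $(t-w,t]$ are independent of $\{N>t-2w\}$, so by induction
$$\mathbb P_P(t-w<N\le t)\le q\,\mathbb P_P(N>t-2w)\le2q\,\mathbb P_P(N>t-w).$$
This proves the claim. Conditioning on $\{N>t_0-w\}$ does not affect $(Z_t)_{t>t_0-w}$, and $\{N>t_0\}$ has conditional probability at least $1-2q$. □

### A.2 Proofs for false-alarm control

The following lemma is a truncated form of the method of mixtures (de la Peña et al., 2009; Abbasi-Yadkori et al., 2011).

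**Lemma A.1.** *Let $\zeta=\sum_i\zeta_i$ be a finite sum of independent centered vectors in a separable Hilbert space, with $\|\zeta_i\|\le B$. Suppose its covariance $\Sigma$ satisfies $\|\Sigma\|<1$ and $-\log\det(I-\Sigma)\le\Gamma$. If $u\ge1$, $u^2\ge\Gamma$ and $Bu\le1$, then, for a universal $C$,*
$$\mathbb P(\|\zeta\|>u)\le4\exp\big(-u^2/2+\Gamma/2+CBu^3\big).$$

*Proof.* By projection and monotone convergence, we may work in finite dimension. Let $G$ be an independent standard Gaussian vector, and put $\Psi(y)=\sum_i\mathbb E\,|\langle y,\zeta_i\rangle|^3e^{|\langle y,\zeta_i\rangle|}$. Taylor's formula gives
$$\mathbb Ee^{\langle y,\zeta\rangle}\le\exp\big(\tfrac12\langle y,\Sigma y\rangle+\Psi(y)\big).$$
Let $\|z_0\|=u$. Given $\zeta_i$, the variable $\langle G+z_0,\zeta_i\rangle$ is Gaussian, with absolute mean at most $Bu\le1$ and standard deviation $\|\zeta_i\|\le1$. Since $\operatorname{tr}\Sigma\le\Gamma\le u^2$,
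$$\mathbb E\Psi(G+z_0)\le C\sum_i\mathbb E\big(|\langle z_0,\zeta_i\rangle|^3+\|\zeta_i\|^3\big)\le CB\big(u\langle z_0,\Sigma z_0\rangle+\operatorname{tr}\Sigma\big)\le C'Bu^3.$$
Hence $\mathcal K=\{\Psi\le4C'Bu^3\}$ satisfies $\mathbb P(G+z_0\in\mathcal K)\ge3/4$.

Define $F(z)=\mathbb E[e^{\langle G,z\rangle}\mathbf 1_{\mathcal K}(G)]$. Integrating first over $\zeta$ gives $\mathbb EF(\zeta)\le\exp(\Gamma/2+4C'Bu^3)$. If $\|z\|>u$, shift $G$ by $z_0=uz/\|z\|$ to obtain
$$F(z)=e^{u\|z\|-u^2/2}\,\mathbb E\big[e^{\langle G,z-z_0\rangle}\mathbf 1_{\mathcal K}(G+z_0)\big]\ge\tfrac14e^{u^2/2},$$
because $\langle G,z-z_0\rangle\ge0$ with probability $1/2$. Markov's inequality completes the proof. □

**Proof of Theorem 3.1.** We use the following inequality of Pinelis (1994, Theorem 3.5). For $r$ independent centered Hilbert-space vectors of norm at most $a$, all partial sums have norm at most $a\sqrt{2rx}$ with probability at least $1-2e^{-x}$.

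Fix a null law $R$ and $\rho\in\mathcal G$. Put
$$T_R=\mathbb E_R[\phi\otimes\phi],\quad A=T_R+\rho I,\quad\Gamma=\log\det(I+T_R/\rho),\quad\varepsilon=\frac{\sqrt{L/w}}\rho,\quad x=L+4\log L.$$
Then $\Gamma\le1/\rho\le L$ and $\varepsilon\le1/C_0$.

Let $e^1,\dots,e^J$ be an orthonormal basis of the vectors in $\mathbb R^w$ that are constant on blocks and sum to zero. Define $\Xi_t\in\mathcal H^J$ by $\Xi_t^l=\sum_se^l(s)\phi(Z_{t-s+1})$. Parseval's identity shows that, at time $t$,
$$2S_\rho=\sum_{l=1}^J\|\Xi_t^l\|^2_{\hat A^{-1}}.\tag{A.2}$$
Centering $\phi$ leaves $\Xi_t$ unchanged, and $\sum_le^l(s)^2\le1/(cw)$. Thus $A^{-1/2}\Xi_t$ is a sum of independent centered vectors of norm at most $B=2/\sqrt{c\rho w}\le C\varepsilon/\sqrt L$. Its covariance is dominated by $I_J\otimes T_RA^{-1}$, so Lemma A.1 applies with $J\Gamma$ in place of $\Gamma$. Choose $C_1$ large, and then $C_0$ large. We obtain
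$$\mathbb P_R(\|A^{-1/2}\Xi_t\|>u)\le4e^{-x},\qquad u^2:=2x+J\Gamma+C_1\varepsilon L\le CL.$$

Consider a run of $\lceil w/L^3\rceil$ consecutive times $t'$ starting at $t$. Over this run, each block sum changes by an entering and a leaving partial sum, each with at most $w/L^3$ terms. Also, $n(\hat T_{t'}-T_R)$ is a difference of two centered partial sums with at most $2w$ terms. By Pinelis's inequality, with probability at least $1-Ce^{-x}$, throughout the run,
$$\|\Xi_{t'}-\Xi_t\|\le\frac CL,\qquad\|\hat T_{t'}-T_R\|_{\rm HS}+|\operatorname{tr}(\hat T_{t'}-T_R)|\le C\rho\varepsilon.$$
On these events $\hat A\succeq(1-C\varepsilon)A$. Since $\rho\ge1/L$, it follows for large $C_0$ that
$$2S_\rho\le(1+C\varepsilon)\big(u+C/\sqrt L\big)^2\le2x+J\Gamma+C(\varepsilon L+1).$$

Next, $\hat A^{-1}=\rho^{-1}(I-\hat T\hat A^{-1})$ and $\|\hat T\hat A^{-1}\|_{\rm HS}\le\rho^{-1/2}$. Concavity of the log-determinant gives
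$$\Gamma-\log\det(I+\hat T/\rho)\le\operatorname{tr}\big[\hat A^{-1}(T_R-\hat T)\big]\le C\varepsilon(1+\rho^{-1/2})\le C\varepsilon L.$$
None of these constants grows with $C_0$. For large $C_0$ and $L_0$, we conclude that $S_\rho\le\nu_\rho$ throughout the run.

At most $3L^3e^L$ runs cover the times up to $2\gamma$, and $|\mathcal G|\le1+\log_2L$. Therefore $\mathbb P_R(N\le2\gamma)\le C(\log L)/L\le1/2$, which gives $\mathbb E_RN\ge\gamma$. □

### A.3 A change-of-measure inequality and proof of Theorem 4.1

Fix $1\le h\le w$. The *core* of a test block consists of all but its $h$ oldest positions. Let $\mathfrak S_h$ be the group of permutations within the cores. For a law $R$ dominating $P$ and $Q$, let $\Lambda_j$ be the density of $W_j$ with respect to $R^{\otimes w}$, averaged over $\mathfrak S_h$. Every nonnegative $\mathfrak S_h$-invariant function $f$ satisfies
$$\mathbb Ef(W_j)=\mathbb E_R[\Lambda_jf].\tag{A.3}$$
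Under the change distribution, we abbreviate $\Lambda_j(W_j)$ to $\Lambda_j$.

The next lemma combines likelihood-ratio truncation, as in Lai (1998), with an energy estimate for hitting probabilities of the kind used in potential theory.

**Lemma A.2.** *Suppose $\mathbb E_RN\ge\gamma$ and $\chi^2(R|Q)<\infty$. Let $j_1\ge0$, $0\le r\le h$ and $\bar\Lambda\in(0,\infty]$. Let $F$ be the event that, for some $j\in[j_1,j_1+r]$, we have $W_j\in\mathcal A$ and $\Lambda_{j'}\le\bar\Lambda$ for all $j'\in[j_1,j]$. Then*
$$\mathbb P(F)\le\sqrt{q\Theta}\left(1+4r\sqrt{\frac{\chi^2(R|Q)}h}\right),\qquad\Theta:=\max_{j_1\le j\le j_1+r}\mathbb E_R[\Lambda_j^2;\Lambda_j\le\bar\Lambda]\le\bar\Lambda.$$

*Proof.* For $0\le i\le h$, let $u_i(z)$ be the probability that the window $z$ or one of its next $i$ successors lies in $\mathcal A$, when new observations have law $R$. For $i\ge1$, let $\bar u_i(z)$ and $\sigma_i^2(z)$ be the mean and variance of $u_{i-1}(X,z_1,\dots,z_{w-1})$ for $X\sim R$. Then
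$$u_i=\max\{\mathbf 1_{\mathcal A},\bar u_i\},\qquad0\le u_{i-1}\le u_i\le1.$$
An observation in a core stays in its block for the next $h$ steps. Hence $u_i$ and $\sigma_i$ are $\mathfrak S_h$-invariant.

*Energy bound.* Let $p_i$ be the probability under $R$ that, among consecutive windows numbered $0,1,\dots$, the first one in $\mathcal A$ is number $i$. Dropping the condition on window $0$ and using stationarity gives $p_{i+1}\le p_i$. By (A.1), $p_0+\dots+p_i=\mathbb E_Ru_i\le q$, so $p_i\le q/(i+1)$. Stationarity also gives $\mathbb E_R\bar u_i=\mathbb E_Ru_{i-1}$ and
$$\mathbb E_R\sigma_i^2=\mathbb E_Ru_{i-1}^2-\mathbb E_R\bar u_i^2\le\mathbb E_R(u_i^2-\bar u_i^2)\le2\,\mathbb E_R(u_i-\bar u_i)=2p_i\le\frac{2q}i.\tag{A.4}$$

*Drift after the change.* Put $U_l=u_{h-l}(W_{j_1+l})$ for $0\le l\le r$. The next observation has law $Q$, so Cauchy–Schwarz gives
$$\mathbb E[U_{l+1}\mid Z_1,\dots,Z_{t_0+j_1+l}]\le U_l+\sqrt{2\chi^2(R|Q)}\;\sigma_{h-l}(W_{j_1+l}).$$
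Let $\kappa$ be the first $l$ with $W_{j_1+l}\in\mathcal A$ or $\Lambda_{j_1+l}>\bar\Lambda$, capped at $r$. On $F$ we have $U_\kappa=1$ and $\Lambda_{j_1}\le\bar\Lambda$. Summing the increments up to $\kappa$ yields
$$\mathbb P(F)\le\mathbb E[U_0;\Lambda_{j_1}\le\bar\Lambda]+\sqrt{2\chi^2(R|Q)}\sum_{l=0}^{r-1}\mathbb E[\sigma_{h-l}(W_{j_1+l});\Lambda_{j_1+l}\le\bar\Lambda].$$
By (A.3), Cauchy–Schwarz and (A.4), the first term is at most $\sqrt{q\Theta}$ and the $l$th summand is at most $\sqrt{2q\Theta/(h-l)}$. Finally, $\sum_{l<r}(h-l)^{-1/2}\le2r/\sqrt h$. □

**Proof of Theorem 4.1.** Apply Lemma A.2 with $R=P$, $j_1=0$, $r=d$ and $\bar\Lambda=\infty$. For $j\le d$, all post-change observations lie in the first core, which has size $m_1-h$. Hence $\mathbb E_P\Lambda_j^2=\mathbb E(1+2\chi^2)^H$, where $H$ is the size of the intersection of two independent uniform $j$-subsets of that core.

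The expectation of a convex function of a sample sum is no larger without replacement than with replacement (Hoeffding, 1963, Theorem 4). Thus
$$\mathbb E_P\Lambda_j^2\le\Big(1+\frac{2\chi^2j}{m_1-h}\Big)^j\le\exp\Big(\frac{2\chi^2d^2}{m_1-h}\Big),$$
which gives (4). □

### A.4 Lower bounds in Theorems 4.2 and 4.3

We call the setting of Theorem 4.2 *case I* and that of Theorem 4.3 *case II*. In case II, $g$ is bounded. Put
$$b=\sqrt{2L},\qquad\theta=\sqrt{L/w},\qquad a_j=\sqrt{2\chi^2V(j)}.$$
The vector $\pi_j$ is the orthogonal projection of $\mathbf 1_{\{s\le j\}}$ onto the vectors that are constant on blocks. Consequently $\mathbb EY_j=a_j$.

Let $\bar\jmath$ be the first $j\le m$ with $a_j\ge2b$, or $m$ if there is none. Since $|a_{j+1}-a_j|\le C/\sqrt w$, eventually $a_{\bar\jmath}\le3b$. Also, $V(j)\ge j^2/m-j^2/w\ge cj^2/w$. Therefore
$$\eta\bar\jmath\le C\theta w,\qquad\eta\pi_j(s)\le C\theta\quad(j\le\bar\jmath).\tag{A.5}$$

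#### A.4.1 Uniform bounds on sums

The following bounds hold uniformly over intervals $I\subseteq(t_0-w,t_0+\bar\jmath]$. For a fixed bounded function $\psi$, Kolmogorov's maximal inequality and (A.5) give
$$\sum_{t\in I}\psi(Z_t)=|I|\,\mathbb E_P\psi+O_{\mathbb P}(\theta w).\tag{A.6}$$
The centered sums $G_I=\sum_{t\in I}(g(Z_t)-\mathbb Eg(Z_t))$ satisfy
$$G_I=o_{\mathbb P}(\theta w)\ \text{ in case I},\qquad G_I=O_{\mathbb P}(\sqrt w)\ \text{ in case II}.\tag{A.7}$$

Case II is again Kolmogorov's inequality. For case I, generate each post-change observation from $(1+g)P$ with probability $\eta$, and from $P$ otherwise. Separate the contribution of the draws from $(1+g)P$ that have $g>M$. After centering, the sum of its absolute values has mean at most $2\eta\bar\jmath\,\mathbb E_P[g(1+g);g>M]$. The remaining terms have bounded variance and contribute $O_{\mathbb P}(\sqrt w)$. Using (A.5) and letting $M\to\infty$ proves (A.7).

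In case II we also have, for any $\iota\to0$ with $\iota w\ge1$,
$$\max_{|I|\le\iota w}|G_I|=o_{\mathbb P}(\sqrt w).\tag{A.8}$$
Indeed, divide the time range into $O(1/\iota)$ pieces of length $\lceil\iota w\rceil$. Doob's fourth-moment inequality bounds the probability of a partial sum exceeding $\delta\sqrt w$ in a given piece by $C\iota^2/\delta^4$.

The weights in (7) are constant on blocks and are $O(w^{-1/2})$. Thus (A.7) implies
$$\max_{j\le\bar\jmath}|Y_j-a_j|=o_{\mathbb P}(b)\ \text{ in case I},\qquad\max_{j\le\bar\jmath}|Y_j-a_j|=O_{\mathbb P}(1)\ \text{ in case II}.\tag{A.9}$$

#### A.4.2 An alarm requires a large likelihood ratio

Take $h=\lceil w/L^2\rceil$ and $\iota=h/w$. Divide $\{1,\dots,\bar\jmath\}$ into at most $L^2+1$ consecutive stages, each containing at most $\lfloor\bar\jmath/L^2\rfloor+1$ lags. As in Gutman (1989), we use a pooled distribution as the null. For the stage starting at $j_1$, take
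$$R=\Big(1-\frac{j_1}w\Big)P+\frac{j_1}wQ=(1+\beta g)P,\qquad\beta=\frac{\eta j_1}w\le C\theta.$$
Then $\chi^2(R|Q)\le C\eta^2$. From now on, $\Lambda_j$ refers to the null of the stage containing $j$.

Sum Lemma A.2 over the stages, with $\bar\Lambda=e^L/L^5$. Since $q=2e^{-L}$ and $\eta\bar\jmath/\sqrt h\le CL^{3/2}$,
$$\mathbb P\Big(\tau\le\bar\jmath,\ \max_{1\le j\le\tau}\Lambda_j\le e^L/L^5\Big)\le CL^{-5/2}(L^2+L^{3/2})\to0.\tag{A.10}$$

#### A.4.3 Expansion of the likelihood ratio

**Lemma A.3.** *Uniformly over $1\le j\le\bar\jmath$,*
$$\log\Lambda_j\le a_jY_j-\tfrac12a_j^2+\mathcal E,$$
*where $\mathcal E=o_{\mathbb P}(L)$ in case I and $\mathcal E=o_{\mathbb P}(\sqrt L)$ in case II.*

*Proof.* Write $g_s=g(W_j(s))$. If $s$ belongs to a core, let $\pi'(s)$ be the post-change fraction of that core. Otherwise let $\pi'(s)=\mathbf 1_{\{s\le j\}}$. Put $\alpha_s=\eta\pi'(s)$.

The vectors $\pi'$ and $\pi_j$ can differ only in the block containing $j$. Call the $h$ oldest positions of that block *exceptional*. If an exceptional position is post-change, then $j\ge cw/2$, so $\eta\le C\theta$ by (A.5). Whether or not this happens,
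$$0\le\alpha_s\le C\theta,\qquad|\beta-\eta j/w|\le C\theta\iota,\qquad|\alpha_s-\eta\pi_j(s)|\le\begin{cases}C\theta,&s\text{ exceptional},\\ C\theta\iota,&\text{otherwise}.\end{cases}\tag{A.11}$$
All these vectors are step functions with a bounded number of steps.

*Step 1: reduction to a product.* At most one core contains both pre- and post-change positions. Suppose it has $K$ positions, of which $i=pK$ are post-change, with $0<p<1$. Set $r_s=1+\eta g_s$, and let $X_s$ be auxiliary independent Bernoulli variables with parameters $pr_s/(1-p+pr_s)$. With indices restricted to this core, direct expansion gives
$$\binom Ki^{-1}\sum_{|S|=i}\prod_{s\in S}r_s=\vartheta_j\prod_s(1-p+pr_s),\qquad\vartheta_j:=\frac{\Pr(\sum_sX_s=i)}{\Pr(\mathrm{Bin}(K,p)=i)}.$$
Set $\vartheta_j=1$ if no such core exists. In both cases,
$$\Lambda_j=\vartheta_j\prod_{s=1}^w\frac{1+\alpha_sg_s}{1+\beta g_s}.$$

By Stirling's bounds, the denominator of $\vartheta_j$ is at least $(8Kp(1-p))^{-1/2}$. The variance of $\sum_sX_s$ is
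$$\omega=p(1-p)\sum_s\frac{r_s}{(1+p\eta g_s)^2}.$$
Its characteristic function has modulus at most $e^{-\omega(1-\cos t)}$, so Fourier inversion bounds the numerator by $C/\sqrt\omega$. Choose $M$ with $P(0\le g\le M)>0$. By (A.6), a fixed positive fraction of every core has $0\le g_s\le M$, simultaneously for all $j\le\bar\jmath$, with probability tending to one. Then $\omega\ge Kp(1-p)/C$, and hence $\max_j\vartheta_j=O_{\mathbb P}(1)$.

*Step 2: Taylor expansion.* For fixed $M\ge1$, $0\le\alpha\le C\theta$ and $y\ge-1$,
$$\log(1+\alpha y)=\alpha y-\tfrac12\alpha^2y^2\mathbf 1_{\{y\le M\}}+O(\theta^3M^3)+O\big(\min\{\theta y,\theta^2y^2\}\big)\mathbf 1_{\{y>M\}}.$$
Sum the last error term, at $y=g(Z_t)$, over all $t\in(t_0-w,t_0+\bar\jmath]$. Since $Q=P+\eta gP$, the expectation of this sum is at most
$$C(w\theta^2+\eta\bar\jmath\theta)\,\mathbb E_P[g^2;g>M]\le CL\,\mathbb E_P[g^2;g>M].$$
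Apply (A.6) to $g^2\mathbf 1_{\{g\le M\}}$. The resulting error and the cubic terms are $O_{\mathbb P}(\theta L)$. Replacing $\mathbb E_P[g^2;g\le M]$ by $v$ costs at most $CL\,\mathbb E_P[g^2;g>M]$.

In case I, let $M\to\infty$ after $w\to\infty$. In case II, take $M\ge\sup g$ and note that $\theta L=o(\sqrt L)$. We obtain
$$\log\Lambda_j\le\sum_s(\alpha_s-\beta)g_s-\frac v2\sum_s(\alpha_s^2-\beta^2)+\mathcal E.\tag{A.12}$$

*Step 3: return to the blocks.* Replace $(\alpha_s,\beta)$ in (A.12) by $(\eta\pi_j(s),\eta j/w)$. The two terms become exactly $a_jY_j$ and $-a_j^2/2$.

By (A.11), the quadratic term changes by $O(L\iota)$. The mean of the linear term changes by $O(\eta\bar\jmath\theta\iota+\theta^2h)=O(L\iota)$, because $\eta\le C\theta$ whenever an exceptional position has nonzero mean. In case I, its centered part changes by $o_{\mathbb P}(L)$, by (A.7). In case II, (A.7) and (A.8) bound this change by
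$$O_{\mathbb P}(\theta\iota\sqrt w)+o_{\mathbb P}(\theta\sqrt w)=o_{\mathbb P}(\sqrt L).$$
Finally, $L\iota$ is $o(L)$ in case I and $O(1/L)$ in case II. □

#### A.4.4 Conclusion

We have $a_jY_j-a_j^2/2\le(Y_j)_+^2/2$. By (A.10) and Lemma A.3, with probability tending to one, $\tau\le\bar\jmath$ implies that some $j\le\tau$ satisfies
$$(Y_j)_+^2\ge2L-10\log L-2\mathcal E.$$
In case I, (A.9) then gives $\chi^2V(j)=a_j^2/2\ge(1-\delta)L$ with probability tending to one. In case II, it gives $Y_j\ge b-\delta$.

Suppose instead that $\tau>\bar\jmath$. If $\tau=m+1$, both bounds are trivial. Otherwise $a_{\bar\jmath}\ge2b$, so $d((1-\delta)L)\le\bar\jmath$. In case II, (A.9) also gives $\tau^\circ(b-\delta)\le\bar\jmath$ with probability tending to one. □

### A.5 Upper bounds in Theorems 4.2 and 4.3

The vector $e_j=(\pi_j-j/w)/\sqrt{V(j)}$ has unit norm, is constant on blocks, and sums to zero. By (A.2) and Cauchy–Schwarz, every nonzero $f\in\mathcal H$ satisfies
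$$S_\rho(W_j)\ge\frac{\big(\sum_se_j(s)f(W_j(s))\big)^2}{2\big(\langle f,\hat Tf\rangle+\rho\|f\|^2\big)}.\tag{A.13}$$
The sum has mean $\sqrt{V(j)}\,(\mathbb E_Qf-\mathbb E_Pf)$ and variance at most $\|f\|^2$. For $j\le m$, the reference is entirely pre-change. Kolmogorov's inequality therefore gives $\langle f,\hat Tf\rangle=\mathbb E_Pf^2+O_{\mathbb P}(w^{-1/2})$, uniformly in $j\le m$.

**First order.** Choose $\rho\in\mathcal G$ within a factor of two of $\max\{L^{-1/2},\theta^{1/2}\}$. Then $\rho\to0$. Since $\log\det(I+\hat T/\rho)\le1/\rho$, we have $\nu_\rho\le(1+o(1))L$.

By density, some $f\in\mathcal H$ satisfies $(\mathbb E_Pfg)^2\ge(1+\delta)^{-1/2}v\,\mathbb E_Pf^2>0$. Let $j=d((1+\delta)L)$. If $j=m+1$, there is nothing to prove. Otherwise, (A.13) gives
$$S_\rho(W_j)\ge\big(\sqrt{1+\delta}-o_{\mathbb P}(1)\big)L.$$
This proves part 2 of Theorem 4.2.

If $\chi^2=\infty$, then for each $M$ some bounded $f$ satisfies $(\mathbb E_Qf-\mathbb E_Pf)^2>M\,\mathbb E_Pf^2$. One can take a truncation of $dQ/dP-1$ or the indicator of a $P$-null set. By density in $L^2((P+Q)/2)$, we may take $f\in\mathcal H$. At $j=\lceil\delta\sqrt{wL}\rceil$ we have $V(j)\ge c\delta^2L$. For $M>2/(c\delta^2)$, (A.13) yields an alarm by lag $j$ with probability tending to one. This proves part 3.

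**Second order.** Let $\bar T$ be the average of $\phi\otimes\phi$ over the last $w$ pre-change observations. At every lag $j\le m$, we have $\hat T\preceq\bar T/c$. By concavity,
$$\mathbb E\max_{j\le m}\log\det(I+\hat T/\rho)\le\log\det\big(I+T_P/(c\rho)\big)=o(1/\rho)\qquad(\rho\to0).$$
The last step uses dominated convergence over the summable eigenvalues of $T_P$.

For fixed $a>0$ and $\rho$ within a factor of two of $a/b$, this bound is $o(b)$. So is the last term of (3), because $L^3/w\to0$. Letting $a\to0$ sufficiently slowly gives a deterministic choice $\rho\in\mathcal G$ for which
$$\rho=o(1/b),\qquad\max_{j\le m}\nu_\rho(W_j)\le L+o_{\mathbb P}(b).$$
Take $f=g$ in (A.13). Uniformly in $j\le m$,
$$S_\rho(W_j)\ge\tfrac12Y_j^2\,\big(1-o_{\mathbb P}(1/b)\big).$$
Whenever $Y_j\ge b+\delta$, the right side is at least $L+\delta b-o_{\mathbb P}(b)$. It therefore exceeds the threshold with probability tending to one. □

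### A.6 Proof of Corollary 4.1

For $J=1$, we have $V(j)=j^2/m_{\rm eff}$, $a_j=j/\sigma_*$ and $d_*=b\sigma_*$, with $\sigma_*\to\infty$. The first-order claims follow from Theorem 4.2.

In case II, put $\xi_j=Y_j-a_j$ and $\xi=\xi_{\lfloor d_*\rfloor}$. The summands of $\xi$ are independent and $O(w^{-1/2})$, and its variance is $1+O(\theta)$ by (A.5). Hence $\xi\Rightarrow\mathcal N(0,1)$.

By (A.9), $\tau^\circ(b\pm\delta)=d_*+O_{\mathbb P}(\sigma_*)$. Since $\sigma_*\sqrt b=o(w)$, (A.8) gives $\xi_j=\xi+o_{\mathbb P}(1)$ uniformly over $|j-d_*|\le\sigma_*\sqrt b$. Therefore
$$\tau^\circ(b\pm\delta)=d_*+\sigma_*\big(\pm\delta-\xi+o_{\mathbb P}(1)\big).$$
Apply Theorem 4.3. Its lower bound also covers the Pearson detector, by Theorem 3.1. Letting $\delta\to0$ gives
$$\hat\tau=d_*-\sigma_*\xi+o_{\mathbb P}(\sigma_*),\qquad\tau\ge d_*-\sigma_*\xi-o_{\mathbb P}(\sigma_*),$$
which proves (8). □

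### A.7 Proof of Proposition 4.1

Write the alarm condition as $\|\Xi\|>s$, where $\Xi=\sqrt{nm/w}\,(\hat\mu_1-\hat\mu_2)$. By (A.1) with $h=0$, we have $\mathbb P_P(\|\Xi\|>s)\le e^{-L}$.

We use Kolmogorov's exponential bounds (Petrov, 1975, Chapter X). A unit-variance sum of independent centered variables bounded by $B$ exceeds $x$ with probability $\exp(-(1+o(1))x^2/2)$ when $x\to\infty$ and $xB\to0$. The projection of $\Xi$ on a leading covariance eigenvector has variance $\lambda_1$ and summands of size $O(w^{-1/2})$. Taking $x=(1-\delta)b$ for arbitrary $\delta\in(0,1)$ shows that $s\ge(1-o(1))b\sqrt{\lambda_1}$.

At lag $j$, the mean of $\Xi$ is $j\Delta/\sqrt{m_{\rm eff}}$. By Pinelis's inequality, its centered part is $O_{\mathbb P}(1)$ uniformly in $j\le m$. Since $d_*=o(m)$, it follows that
$$\tau\ge(1-o_{\mathbb P}(1))\,\frac{b\sqrt{\lambda_1m_{\rm eff}}}{\|\Delta\|}.$$
Dividing by $d_*$ gives (9). □
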